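\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\Poi}{\mathrm{Poisson}}
\allowdisplaybreaks

\title{The Price of Malicious Users in\\ Shuffle-Private Summation and Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that in the shuffle model, privacy and resilience to malicious users cannot both be had at their centralized price. A trusted server can sum bits $\eps$-privately with error $O(1/\eps+C)$ when $C$ users are corrupted. We show that if a shuffle protocol stays private when a constant fraction of the users drop out, and has error $A/\eps+BC$, then $(\log A)^{O(1)}\log B=\Omega(\log\frac1\eps)$. This holds for any number of messages and any analyzer. We also give a protocol with $\log A\cdot\log B=O(\log\frac1\eps)$, up to polylogarithmic factors in $A$ and $B$. The worst-case overhead of the shuffle model over the centralized model is therefore $\exp\big((\log\frac1\eps)^{\Theta(1)}\big)$, which is more than polylogarithmic and less than polynomial. The same overhead governs the regret of shuffle-private multi-armed bandits with corrupted users.
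\end{abstract}

\section{Introduction}\label{sec:intro}
In the \textit{multi-armed bandit (MAB)} problem, a server assigns one of $k$ arms to each of $T$ users, and each user obtains a random reward whose mean depends on the arm. The gap $\Delta_a$ of an arm $a$ is the amount by which its mean falls short of the best mean. The regret is the expected sum of the gaps of the assigned arms.

In advertising, the arms are ads and the rewards are clicks. Clicks reveal personal information, which calls for \textit{differential privacy (DP)}~\cite{dmns}. In the \textit{centralized model} of DP the server is trusted with the raw data. In the \textit{local model} each report must be private on its own. In the \textit{shuffle model}~\cite{csuzz}, the messages of a batch of users are anonymized, and only the resulting multiset must be private. Tenenbaum, Kaplan, Mansour and Stemmer~\cite{tkms} showed that for bandits a shuffler is almost as good as a trusted server: privacy adds only $\tilde O(k/\eps)$ to the regret.

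Their result assumes that all users cooperate, whereas real advertising systems face click fraud. In the centralized model a corrupted user can only lie about one bit, so the costs of privacy and of corruption add. In the shuffle model the users also generate the noise, and a corrupted user can choose its share. This matters most in small batches. To pay only about $1/\eps$ per arm, an algorithm must learn from about $1/\eps$ users. In a batch of this size, the mechanism of~\cite{tkms} has each user send about $1/\eps$ noise bits, so one user can outweigh the clicks of the whole batch.

One can thus ask whether a better mechanism would make the shuffle model as good as the centralized model even when some users are malicious. We show that none does, and we identify the form of the loss. Table~\ref{tab:results} compares the bounds for binary summation, the task that underlies bandit algorithms in this model.

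\begin{table}[h]
\caption{Summing $n$ bits with corrupted users. The last two rows are for the worst $n$. The notation $\tilde O$ hides factors polylogarithmic in $1/(\eps\delta)$, and $c_1$ is an absolute constant. The influences in rows three and four follow directly from the estimators used.}
\label{tab:results}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Model or mechanism} & \textbf{Error without attack} & \textbf{Added error per attacker}\\
\midrule
Centralized~\cite{dmns} & $O(1/\eps)$ & $1$\\
Local~\cite{csu} & $\Theta(\sqrt n/\eps)$ & $\Theta(1/\eps)$\\
Shuffled noise bits~\cite{tkms} & $\tilde O(1/\eps)$ & $\tilde O(1+1/(\eps^2n))$\\
Shuffled randomized response~\cite{csuzz} & $\tilde O(1/\eps)$ & $\tilde O(1+1/(\eps\sqrt n))$\\
\textbf{Shuffle, upper bound (ours)} & $\tilde O(A/\eps)$ & $\tilde O\big((1/\eps)^{O(1/\log A)}\big)$\\
\textbf{Shuffle, lower bound (ours)} & $A/\eps$ & $(1/\eps)^{\Omega(1/\log^{c_1}A)}$\\
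\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
Malicious users can withhold their noise, so we use the standard notion of \textit{robust} shuffle privacy~\cite{bcjm}. It requires privacy to hold even if a $\gamma$ fraction of the batch drops out or colludes with the server. Throughout, $\gamma\in(0,1)$ is an arbitrary constant, and hidden constants may depend on it. Our lower bounds assume $\delta\le\eps^2$.

Our main result is an attack on every robustly private mechanism (Theorem~\ref{thm:attack}). The attackers see neither the inputs nor the messages of the other users. They send only valid encodings of the input $0$, chosen in a correlated way, and by doing so they make the mechanism too private to be useful. It follows that an error of $A/\eps+BC$ against $C$ attackers requires
\[
(\log A)^{c_1}\cdot\log B=\Omega\big(\log\tfrac1\eps\big)
\]
(Corollary~\ref{cor:tradeoff}). In particular, for $\delta$ polynomial in $\eps$, error $\tilde O(1/\eps+C)$ is impossible. To our knowledge, this is the first lower bound for manipulation in the multi-message shuffle model that exceeds the centralized bound and places no restriction on the analyzer.

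We then show that the trade-off has the right form. For each $r\ge2$ we give a mechanism with $r(r+1)$ messages per user, $A=\tilde O(2^{O(r)})$ and $B=\tilde O(\eps^{-1/r})$ (Theorem~\ref{thm:mechanism}). For comparison, shuffled randomized response has $B\approx\eps^{-1/2}$ in the worst case. The noise of our mechanism comes from coincidences between the messages of different users, so no small coalition controls much of it.

Both results carry over to bandits. We give an algorithm whose regret against $C$ corrupted users is
\[
O\Bigg(\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}\Bigg)+e^{O(\sqrt{\log(2/\eps)})}\,\log\frac2\delta\cdot k\Big(\frac{\log T}{\eps}+C\Big)
\]
(Corollary~\ref{cor:regret}). Conversely, with two arms, a constant gap and $C=\lceil1/\eps\rceil$, every algorithm has regret $\Omega\big(\min\{T,\,e^{(\log1/\eps)^{c}}/\eps\}\big)$ for an absolute constant $c>0$ (Theorem~\ref{thm:banditlb}). A trusted server achieves $O(\log T/\eps)$ in this setting. We do not determine the exact power of $\log\frac1\eps$, which lies between $c$ and $1/2$.

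\subsection{Related work}
Shuffle-private bandits were introduced in~\cite{tkms}, and Chowdhury and Zhou~\cite{cz} obtained the centralized regret under pure DP with distributed noise. Both works assume cooperative users. Bandits with corrupted rewards were introduced by Lykouris et al.~\cite{lmp}. Our algorithm combines the doubling batches of~\cite{tkms} with widened confidence intervals as in~\cite{lmp} and a median of means as in~\cite{bcl}.

Cheu, Smith and Ullman~\cite{csu} proved that non-interactive local protocols are highly manipulable, and pointed to shuffling as a possible remedy. Balle et al.~\cite{bbgn20} raised the issue for multi-message shuffle protocols. Cheu and Zhilyaev~\cite{chz} obtained constant influence per attacker when $n=\Omega(\log(1/\delta)/\eps^2)$. Wang et al.~\cite{wang} propose defenses against poisoning under shuffle DP, and Murakami et al.~\cite{mse} obtain robustness by giving the shuffler additional abilities. The closest lower bound is that of Asi et al.~\cite{asi}. It concerns vector summation, and applies to analyzers that add up the messages.

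General lower bounds for robust shuffle privacy usually go through pan-privacy~\cite{bcjm,cu}. This route cannot give our result, since a pan-private counter has error $O(1/\eps+C)$. When all users follow the protocol, Bitansky et al.~\cite{begi} showed that a shuffler can emulate any centralized mechanism.

Our problem resembles collective coin flipping~\cite{kkl,al}, except that our attackers do not see the honest players' moves. The decomposition of a polynomial into regular parts in Lemma~\ref{lem:mask} follows the approach of Kane~\cite{kane} and of De and Servedio~\cite{ds}. The use of contractions to bound fourth moments comes from the theory of Wiener chaos~\cite{np}. The decoy messages in our mechanism form a privacy blanket in the sense of Balle et al.~\cite{bbgn19}.

\section{Background and preliminaries}\label{sec:prelim}
All logarithms are natural, and $\eps,\delta\in(0,1)$. Two distributions $P,Q$ are \textit{$(\eps,\delta)$-close} if $P(Y)\le e^\eps Q(Y)+\delta$ and $Q(Y)\le e^\eps P(Y)+\delta$ for every event $Y$.

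\subsection{Shuffle-model privacy with corrupted users}
A mechanism for $n$ users consists of an encoder, a quota $p$ and an analyzer. As in~\cite{tkms}, all users run the same encoder with independent coins. It maps a bit $x_i$ to a \textit{bundle}, which is a multiset of at most $p$ messages from a finite alphabet. The \textit{view} of the server is the multiset union of all the bundles, and the analyzer maps the view to an estimate of $\sum_ix_i$. The quota and the alphabet may be arbitrarily large.

\begin{definition}[Robust privacy~\cite{bcjm}]
A mechanism is \emph{$\gamma$-robustly $(\eps,\delta)$-SDP} if for every number $h\ge(1-\gamma)n$ of users who run the encoder, and every two inputs of these users that differ in one bit, the resulting views are $(\eps,\delta)$-close.
\end{definition}

By post-processing it suffices to check $h=\lceil(1-\gamma)n\rceil$, and privacy is unaffected by any messages that the remaining users add independently.

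A \textit{$C$-attack} chooses at most $C$ users and replaces their bundles by arbitrary bundles. It may be randomized and may depend on the mechanism and on all inputs, but not on the coins of the honest users. The shuffler enforces the quota, since otherwise one attacker could pose as any number of users.

\begin{definition}[Accuracy]
A mechanism is \emph{$(A,B)$-accurate} if for every input, every $C\ge0$ and every $C$-attack, its output $Z$ satisfies $\E|Z-\sum_ix_i|\le A/\eps+BC$.
\end{definition}

\subsection{Shuffle-model MAB with corrupted users}
\paragraph{Model and objective}
We use the model of~\cite{tkms}. Based on its previous views, the server announces an arm $a$, a batch size $n$ and a mechanism for $n$ users. The next $n$ users draw independent rewards in $\{0,1\}$ with mean $\mu_a$ and run the mechanism on them. This repeats until $T$ users have been served, and an unfinished batch produces no view. An adversary may attack each batch, knowing the history and the rewards, and may corrupt at most $C$ users in total. The server knows $T\ge k$ and $C$. The regret is $\E[\sum_aN_a\Delta_a]$, where $N_a$ is the number of users assigned to arm $a$.

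\paragraph{Privacy}
A bandit algorithm is $\gamma$-robustly $(\eps,\delta)$-SDP if every mechanism that it announces is.

\subsection{Poisson calculus}\label{sec:poisson}
Consider finite signed measures on finite multisets of bundles, with the $\ell_1$ norm $\|\cdot\|_1$. We multiply them by convolution, so the product of two distributions is the law of the union of independent samples. This product is commutative and satisfies $\|XY\|_1\le\|X\|_1\|Y\|_1$. We write $[G]$ for the point mass at a multiset $G$, $[z]$ for the point mass at the single bundle $z$, and $1$ for the point mass at the empty multiset.

Fix a finite measure $\nu$ on bundles, with support $\Omega$. A \textit{kernel of degree $j$} is a function $u:\Omega^j\to\reals$, and $\|u\|_2$ is its norm in $L^2(\nu^j)$. Define
\[
D(u)=\int u(z_1,\dots,z_j)\prod_{l=1}^j([z_l]-1)\,d\nu^j .
\]
All integrals over $\Omega$ are finite sums. The map $D$ is linear, is invariant under permutations of the coordinates, and satisfies $D(u\otimes u')=D(u)D(u')$. For $f\ge0$ of degree one, $\exp(D(f))$ is the law of a Poisson process with intensity $f\nu$. We write $\Pi_s$ for the law of a Poisson process with intensity $s\nu$, so that $\Pi_s\Pi_{s'}=\Pi_{s+s'}$.

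We use two standard facts; see~\cite[Chapters 4, 12 and 18]{lp}. In the first, the density in question is $s^{-j}$ times the multiple Wiener--It\^o integral of $u$.

\begin{lemma}[Chaos expansion]\label{lem:chaos}
Let $s>0$ and let $u$ have degree $j$. The density of $D(u)\Pi_s$ with respect to $\Pi_s$ has second moment at most $j!\,s^{-j}\|u\|_2^2$, with equality if $u$ is symmetric. Densities of different degrees are orthogonal. Every $F\in L^2(\Pi_s)$ is the sum of such densities for symmetric kernels $u_0,u_1,\dots$ of degrees $0,1,\dots$, where $u_0=\E F$.
\end{lemma}

\begin{lemma}[Mecke formula and moments]\label{lem:mecke}
Let $G\sim\Pi_\sigma$, regarded as a counting measure, and let $\hat G=(G-\sigma\nu)/\sigma$. Write $\hat G(f)=\int f\,d\hat G$. For every bounded function $\Phi$,
\[
\E\big[\Phi(G)\,\hat G(f)\big]=\int\E\big[\Phi(G+z)-\Phi(G)\big]f(z)\,d\nu(z).
\]
Moreover, $\E[\hat G(f_1)\hat G(f_2)]=\sigma^{-1}\langle f_1,f_2\rangle$, and
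\[
\E\prod_{i=1}^4\hat G(f_i)=\frac{\langle f_1,f_2\rangle\langle f_3,f_4\rangle+\langle f_1,f_3\rangle\langle f_2,f_4\rangle+\langle f_1,f_4\rangle\langle f_2,f_3\rangle}{\sigma^2}+\frac1{\sigma^3}\int f_1f_2f_3f_4\,d\nu .
\]
\end{lemma}

By bilinearity, the first identity also holds when the values of $\Phi$ and $f$ are signed measures.

\section{Lower bounds in the shuffle model}\label{sec:lower}
The proof has two steps. First, robust privacy implies that changing one user's bit affects the view almost like reweighting the other users' bundles by a low-degree polynomial. Second, a few extra bundles can hide any low-degree polynomial. We begin with the second step, which does not involve privacy.

\subsection{Masking low-degree statistics}
Let $\nu$ have total mass at most $n$. A \textit{mask} is a probability distribution $M$ on multisets over $\Omega$. It has \textit{cost} $\lambda$ if the size of a sample is stochastically dominated by $\lambda_1+\Poi(\lambda_2)$ for some $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2\le\lambda$. Costs add under products, and multiplying by a mask never increases $\|\cdot\|_1$. Given a kernel $u$, we want a cheap mask for which $\|D(u)M\|_1$ is small.

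\subsubsection{Construction outline}
A linear statistic is hidden by adding bundles that shift it by a large random amount. To shift a statistic of degree $j$ in this way, the attackers would like to know the honest bundles that fill its other $j-1$ arguments. Instead, they fill these arguments with random bundles of their own, which they also send. We show that this substitution works when the kernel is \textit{regular}, meaning that it has no large product component and no heavy slice. A heavy slice is supported on a set of small measure, and is hidden by flooding that set. A product is hidden by hiding its factor of smaller degree, which leads to a recursion of logarithmic depth.

\subsubsection{Analysis}
Fix an integer $d\ge1$, a number $\sigma\in(0,\frac12]$ and a number $K\ge(4d/\sigma)^d$. By Lemma~\ref{lem:chaos},
\begin{equation}\label{eq:smooth}
\|D(u)\Pi_\sigma\|_1\le K\|u\|_2\qquad\text{for every $u$ of degree at most $d+1$.}
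\end{equation}

Let $u$ have degree $j$. For a nonempty $S\subseteq\{1,\dots,j\}$ and $z_S\in\Omega^S$, the \textit{slice} $u(z_S,\cdot)$ is the kernel obtained by fixing the coordinates in $S$. If $S$ contains all the coordinates, the slice is a number and its norm is its absolute value. For a nonempty proper subset $S$, the \textit{$S$-flattening} of $u$ is $u$ viewed as an operator from $L^2(\nu^{S^c})$ to $L^2(\nu^S)$. Let $\|u\|_*$ be the maximum of the $L^2$ norms of all slices and the operator norms of all flattenings. This is a norm.

A \textit{pattern} $\pi$ assigns to each coordinate one of the partitions $12|34$, $13|24$, $14|23$ and $1234$. Let $N_\pi(u)$ be the integral of the product of four copies of $u$, where in each coordinate the copies in the same block share one variable, integrated with respect to $\nu$. We call $\pi$ \textit{mixed} if it uses $1234$ or uses two different pairings. For example, if $u$ has degree two, then $\iint u^4$, $\int\|u(z,\cdot)\|_2^4\,d\nu(z)$ and $\operatorname{tr}((uu^\top)^2)$ all come from mixed patterns.

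\begin{lemma}\label{lem:fourth}
Let $u$ have degree at most $d$. Let $U$ be the random kernel obtained by integrating some coordinates of $u$ against independent copies of the measure $\hat G$ of Lemma~\ref{lem:mecke}. Then $\E\|U\|_2^2\le K\|u\|_2^2$, and for every mixed pattern $\pi$ on the remaining coordinates,
\[
|\E N_\pi(U)|\le K^3\|u\|_*^2\|u\|_2^2 .
\]
\end{lemma}
\begin{proof}
The first claim follows from the second moment formula, since $\sigma^{-d}\le K$. By the fourth moment formula, $\E N_\pi(U)$ is a combination of at most $4^d$ terms $N_{\pi'}(u)$ with coefficients at most $\sigma^{-3d}$. Each $\pi'$ extends $\pi$ and is therefore mixed. Since $(4/\sigma^3)^d\le K^3$, it suffices to show that $|N_{\pi'}(u)|\le\|u\|_*^2\|u\|_2^2$.

Consider first any pattern that uses only pairings, and let $S$ be the set of coordinates assigned $12|34$. Integrating copies $1$ and $2$ over $S$ gives the kernel $\Theta(y,y')=\int u(z_S,y)u(z_S,y')\,d\nu^S$, and so do copies $3$ and $4$. The whole integral is the inner product of $\Theta$ with a coordinate permutation of $\Theta$, so its absolute value is at most $\|\Theta\|_2^2\le\|u\|_2^4$. If the pattern is mixed, we may relabel the copies so that $S$ is nonempty and proper. Then $\|\Theta\|_2\le\|u\|_*\|u\|_2$, as required.

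Otherwise, let $S\ne\emptyset$ be the set of coordinates assigned $1234$. Applying the bound for pairings to each slice gives
$|N_{\pi'}(u)|\le\int\|u(z_S,\cdot)\|_2^4\,d\nu^S\le\|u\|_*^2\|u\|_2^2$.
\end{proof}

The next lemma is the core of the attack.

\begin{lemma}[Regular kernels]\label{lem:regular}
There is an absolute constant $c_0>0$ such that the following holds. Let $u_1,\dots,u_R$, with $R\le K$, be kernels of the same degree $1\le j\le d$ with $\|u_i\|_2\le1$ and $\|u_i\|_*\le\kappa\le1$. Then there is a mask $M$ of cost $(j+4)\sigma n$ such that $\|D(u_i)M\|_1\le K^{-2}+K^{c_0}\sqrt\kappa$ for every $i$.
\end{lemma}
\begin{proof}
Draw $G_1,\dots,G_{j-1}\sim\Pi_\sigma$ and $g_1,\dots,g_R\sim\mathcal N(0,K^6)$, all independent. Let $G=G_1+\dots+G_{j-1}$ and $u_g=\sum_ig_iu_i$. When $\hat G_l$ appears as an argument of a kernel, that coordinate is integrated against it. Define
\[
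w(y)=u_g(\hat G_1,\dots,\hat G_{j-1},y),\qquad
\Psi(w)=\exp\big(\sigma D(1+\sin w)\big),\qquad
M=\E\big[[G]\,\Psi(w)\big]\,\Pi_{3\sigma}.
\]
Since $\Psi(w)$ is the law of a Poisson process with intensity at most $2\sigma\nu$, $M$ is a mask of cost $(j+4)\sigma n$.

Fix $i$ and write $u=u_i$. For $0\le l\le j-1$, let
\[
U_l(z_1,\dots,z_l,y)=u(z_1,\dots,z_l,\hat G_{l+1},\dots,\hat G_{j-1},y),\qquad
X_l=\E\big[[G]\,\Psi(w)\,D(U_l)\big]\,\Pi_{3\sigma}.
\]
Then $X_{j-1}=D(u)M$. We show that $X_0$ is small, and then that each $X_l$ is close to $X_{l-1}$.

Note that $\|u_g\|_2\le\sum_i|g_i|$, that $\|u_g\|_*\le\kappa\sum_i|g_i|$, and that $\E(\sum_i|g_i|)^4\le3K^{16}$. By Lemma~\ref{lem:fourth}, every mixed pattern of a kernel obtained from $u$ or $u_g$ by substituting some of the $\hat G_l$ therefore has expectation at most $K^{O(1)}\kappa^2$. Here and below, the $O(1)$ exponents are absolute.

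\paragraph{Bounding $X_0$.}
We have $\partial w/\partial g_i=U_0$, and hence $\partial\Psi(w)/\partial g_i=\sigma\Psi(w)D(U_0\cos w)$. Gaussian integration by parts gives
\[
X_0=\frac1{\sigma K^6}\E\big[g_i\,[G]\,\Psi(w)\big]\Pi_{3\sigma}+\E\big[[G]\,\Psi(w)\,D(U_0(1-\cos w))\big]\Pi_{3\sigma}.
\]
The first term has norm at most $1/(\sigma K^3)\le K^{-2}$. By~\eqref{eq:smooth} and $1-\cos w\le|w|$, the second has norm at most
\[
K\,\E\|U_0w\|_2\le K\Big(\E\int U_0^4\,d\nu\Big)^{1/4}\Big(\E\int w^4\,d\nu\Big)^{1/4}\le K^{O(1)}\kappa .
\]

\paragraph{Bounding $X_{l-1}-X_l$.}
Let $V_z$ be the slice of $U_l$ at $z_l=z$. It does not depend on $G_l$, and $U_{l-1}=\int V_z\,d\hat G_l(z)$. Adding a bundle $z$ to $G_l$ changes $w$ to $w+W(z,\cdot)$, where
\[
W(z,y)=\sigma^{-1}u_g(\hat G_1,\dots,\hat G_{l-1},z,\hat G_{l+1},\dots,\hat G_{j-1},y).
\]
It therefore multiplies $[G]\Psi(w)$ by $[z]e^{\sigma D(\phi_z)}$, where $\phi_z(y)=\sin(w(y)+W(z,y))-\sin w(y)$. Applying the Mecke formula to $G_l$, with all other variables fixed, we get
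\[
X_{l-1}=\E\Big[[G]\,\Psi(w)\int\big([z]e^{\sigma D(\phi_z)}-1\big)D(V_z)\,d\nu(z)\Big]\Pi_{3\sigma}.
\]
Let $Y_z=e^{\sigma D(\phi_z)}-1-\sigma D(\phi_z)$, and expand
\begin{equation}\label{eq:expand}
[z]e^{\sigma D(\phi_z)}-1=([z]-1)+\sigma D(\phi_z)+\sigma([z]-1)D(\phi_z)+[z]Y_z .
\end{equation}
The first term contributes exactly $X_l$, since $\int([z]-1)D(V_z)\,d\nu(z)=D(U_l)$.

For the last term, we claim that $\|Y_z\Pi_{2\sigma}\|_1\le\|\phi_z\|_2^2$. Put $\xi=\sigma\|\phi_z\|_2^2/2$. By Lemma~\ref{lem:chaos}, the norm is at most $(\sum_{m\ge2}\xi^m/m!)^{1/2}$, which is at most $\xi$ if $\xi\le1$. Since $|\phi_z|\le2$, the measure $e^{\sigma D(\phi_z)}\Pi_{2\sigma}$ is a probability distribution. Hence the norm is also at most $2+\sqrt\xi$, which is at most $3\xi$ if $\xi>1$. The claim follows since $\sigma\le\frac12$.

We now apply~\eqref{eq:smooth} to the last three terms of~\eqref{eq:expand}. The second term gives the kernel $\int\phi_z\otimes V_z\,d\nu(z)$. The third gives the kernel $\phi_z\otimes V_z$ with $z$ as an additional coordinate, which has degree $l+2\le d+1$. For the fourth we split $\Pi_{3\sigma}=\Pi_{2\sigma}\Pi_\sigma$ and use the claim. Viewing $\phi_z(y)$ as a kernel $\phi$ of degree two, we obtain
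\begin{equation}\label{eq:three}
\|X_{l-1}-X_l\|_1\le K\,\E\bigg[\|\phi\|_\op\|U_l\|_2+\Big(\int\|\phi_z\|_2^2\|V_z\|_2^2\,d\nu\Big)^{1/2}+\int\|\phi_z\|_2^2\|V_z\|_2\,d\nu\bigg].
\end{equation}
Pointwise, $|\phi|\le|W|$ and $|\phi_z(y)-W(z,y)\cos w(y)|\le W(z,y)^2$. Multiplication by $\cos w(y)$ is a contraction, so
\[
\|\phi\|_\op\le\big(\operatorname{tr}((WW^\top)^2)\big)^{1/4}+\Big(\iint W^4\Big)^{1/2}.
\]
By Cauchy--Schwarz, the other two terms in~\eqref{eq:three} are at most
\[
\Big(\int\|W(z,\cdot)\|_2^4\,d\nu\Big)^{1/4}\Big(\int\|V_z\|_2^4\,d\nu\Big)^{1/4}
\qquad\text{and}\qquad
\Big(\int\|W(z,\cdot)\|_2^4\,d\nu\Big)^{1/2}\|U_l\|_2 .
\]
Each of the four fourth-order quantities in the last two displays is a mixed pattern of $W$ or of $U_l$, and so has expectation at most $K^{O(1)}\kappa^2$. Also $\E\|U_l\|_2^2\le K$. H\"older's inequality now gives $\|X_{l-1}-X_l\|_1\le K^{O(1)}\sqrt\kappa$. Summing over the fewer than $K$ values of $l$ completes the proof.
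\end{proof}

We call a kernel \textit{$\kappa$-sparse} if for some nonempty set $S$ of coordinates it vanishes unless $z_S\in H$, where $H\subseteq\Omega^S$ and $\nu^S(H)\le\kappa^{-2}$.

\begin{lemma}[Sparse kernels]\label{lem:sparse}
Let $u$ be a $\kappa$-sparse kernel of degree at most $d$ with $\|u\|_2\le1$. For every integer $L\ge1$ there is a mask $M$ of cost $dL$ with $\|D(u)M\Pi_\sigma\|_1\le K^2/(\kappa\sqrt L)$.
\end{lemma}
\begin{proof}
We may assume $H\ne\emptyset$. Draw $z_S$ from $\nu^S$ conditioned on $H$, and independently a uniform subset $I\subseteq S$. Let $Y$ be the multiset $\{z_l:l\in I\}$, and let $\xi=(-1)^{|S\setminus I|}u(z_S,\cdot)$. Expanding $\prod_{l\in S}([z_l]-1)$ gives
\[
D(u)=2^{|S|}\nu^S(H)\,\E\big[[Y]D(\xi)\big].
\]
The random kernel $\xi$ has mean zero, and $\E\|\xi\|_2^2\le1/\nu^S(H)$. Let $(Y_i,\xi_i)$ for $i\le L$ be independent copies of $(Y,\xi)$, and let $M$ be the law of $Y_2+\dots+Y_L$. By symmetry,
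\[
D(u)M=2^{|S|}\nu^S(H)\,\E\Big[[Y_1+\dots+Y_L]\;D\Big(\frac1L\sum_{i=1}^L\xi_i\Big)\Big].
\]
By~\eqref{eq:smooth}, we get $\|D(u)M\Pi_\sigma\|_1\le2^dK\sqrt{\nu^S(H)/L}\le K^2/(\kappa\sqrt L)$.
\end{proof}

\begin{lemma}[Masking lemma]\label{lem:mask}
There is an absolute constant $c_2$ such that the following holds for all $d\ge1$, $\sigma\in(0,\frac12]$ and $K\ge(4d/\sigma)^d$. For every family of at most $K$ kernels with degrees in $\{1,\dots,d\}$ and $L^2$ norms at most $1$, there is a mask $M$ of cost $8d^2\sigma n+K^{(2d)^{c_2}}$ such that $\|D(u)M\|_1\le1/K$ for every $u$ in the family.
\end{lemma}
\begin{proof}
We use induction on $d$. Let $\kappa=K^{-(2c_0+5)}$. For each kernel $u$ in the family, we repeat the following two operations on the remainder, for as long as one of them applies.
\begin{enumerate}
\item If some flattening has operator norm greater than $\kappa$, subtract its top singular component.
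\item If, for some $S$, the restriction of the remainder to those $z_S$ whose slices have norm greater than $\kappa$ itself has $L^2$ norm greater than $\kappa$, subtract this restriction.
\end{enumerate}
Each operation subtracts an orthogonal projection of the remainder and reduces its squared norm by more than $\kappa^2$. Hence at most $\kappa^{-2}$ terms are subtracted. A term of the first type is, up to the order of coordinates, a product $u'\otimes u''$ with $\|u'\|_2,\|u''\|_2\le1$ and $1\le\deg u'\le\lfloor d/2\rfloor$. A term of the second type has norm at most $1$, and is $\kappa$-sparse by Markov's inequality.

When neither operation applies, we set to zero every entry that lies in a slice of norm greater than $\kappa$. This removes a kernel of $L^2$ norm at most $2^{d/2}\kappa\le K\kappa/2$. It leaves a kernel $u^\circ$ whose slices have norm at most $\kappa$ and whose flattenings have norm at most $\kappa+K\kappa/2$. Thus $\|u^\circ\|_2\le1$ and $\|u^\circ\|_*\le K\kappa$.

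Let $M$ be the product of $\Pi_\sigma$ and the following masks:
\begin{itemize}
\item for each degree, the mask of Lemma~\ref{lem:regular} for the kernels $u^\circ$ of this degree;
\item for each sparse term, the mask of Lemma~\ref{lem:sparse} with $L=\lceil K^8\kappa^{-6}\rceil$;
\item the mask given by the induction hypothesis for all the factors $u'$, with parameters $\lfloor d/2\rfloor$, $\sigma$ and $K'=K^3\kappa^{-2}$.
\end{itemize}
There are at most $K\kappa^{-2}\le K'$ factors $u'$, so the induction hypothesis applies. If $d=1$ there are none and the last mask is omitted, which gives the base case.

By~\eqref{eq:smooth}, a product term contributes at most $K/K'=\kappa^2K^{-2}$ to $\|D(u)M\|_1$. A sparse term contributes at most $K^2/(\kappa\sqrt L)\le\kappa^2K^{-2}$. Adding the contributions of $u^\circ$, of the zeroed entries and of the subtracted terms, we get
\[
\|D(u)M\|_1\le\big(K^{-2}+K^{c_0}\sqrt{K\kappa}\big)+K^2\kappa+K^{-2}\le4K^{-2}\le1/K .
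\]

It remains to bound the cost. The regular masks and $\Pi_\sigma$ cost at most $6d^2\sigma n$. For an absolute constant $c'\ge1$, both $K'$ and the total cost of the sparse masks are at most $K^{c'}$. The cost of $M$ is therefore at most
\[
6d^2\sigma n+K^{c'}+8(d/2)^2\sigma n+K^{c'd^{c_2}}\le8d^2\sigma n+K^{(2d)^{c_2}},
\]
provided that $2^{c_2}\ge2c'$.
\end{proof}

\subsection{An attack on every robustly private mechanism}

\subsubsection{Attack outline}
A robustly private mechanism already hides a user among $(1-\gamma)n$ others. Within such a crowd, the effect of flipping the user's bit can be written as a reweighting of size $O(\eps)$. Further honest users damp the degree-$j$ part of this reweighting exponentially in $j$. The attackers send a mask for the few degrees that survive. They also send a random number of ordinary encodings of $0$, which makes the crowd a Poisson process.

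\subsubsection{Analysis}
\begin{theorem}\label{thm:attack}
There is an absolute constant $c_1\ge1$ such that the following holds. Let $\eta\in(0,\frac12]$, $\rho\in(0,\frac\gamma4]$, $d=\lceil\frac{10}\gamma\log\frac1\eta\rceil$ and $n\ge(1/\rho)^{d^{c_1}}$. Every $\gamma$-robustly $(\eps,\delta)$-SDP mechanism for $n$ users admits an attack that corrupts a fixed set of $\lfloor\rho n\rfloor$ users and does not depend on the inputs. Under this attack, the view on any input with at most $\gamma n/4$ ones is within total variation distance
\[
O\big(\eta\eps n+\delta n+n^{-1/2}\big)
\]
of the view on the all-zero input.
\end{theorem}
\begin{proof}
Let $P_0,P_1$ be the laws of a bundle on inputs $0$ and $1$, regarded also as laws of one-bundle multisets. We use the notation of Section~\ref{sec:poisson} with $\nu=mP_0$, where $m=(1-\frac{3\gamma}4)n$. For a signed measure $X$, let $\|X\|_\view$ be the $\ell_1$ norm of its image under the map that merges bundles into a view. Merging commutes with unions, so $\|X\|_\view\le\|X\|_1$ and $\|XY\|_\view\le\|X\|_\view\|Y\|_1$. Note also that $d\ge7$, so $\gamma/4\ge\rho\ge n^{-1/4}$.

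\paragraph{One bit acts as a reweighting.}
Let $Q_b$ be the law of the view under $P_b\Pi_1$. A $\Poi(m)$ variable is smaller than $(1-\gamma)n$ with probability at most $e^{-\gamma^2n/32}$. Hence $Q_0$ and $Q_1$ are $(\eps,\delta')$-close, where $\delta'=\delta+e^{-\gamma^2n/32}$. Let $f$ be $Q_1/Q_0-1$ clipped to $[-2\eps,2\eps]$, with $f=0$ where $Q_0=0$. Since $e^\eps\le1+2\eps$ and $e^{-\eps}\ge1-2\eps$, we have $\|Q_1-Q_0-fQ_0\|_1\le2\delta'$.

The density of $P_0\Pi_1$ with respect to $\Pi_1$ is $N/m$, where $N$ is the number of bundles. So $fQ_0$ is the image of the measure with density $F=f(\text{view})\cdot N/m$ with respect to $\Pi_1$. This density satisfies $\E F^2\le4\eps^2(1+1/m)\le9\eps^2$ and $|\E F|\le2\delta'$. By Lemma~\ref{lem:chaos}, there are symmetric kernels $u_j$ such that
\begin{equation}\label{eq:reweight}
\Big\|(P_1-P_0)\Pi_1-\sum_{j\ge1}D(u_j)\Pi_1\Big\|_\view\le4\delta',\qquad\sum_{j\ge1}j!\,\|u_j\|_2^2\le9\eps^2 .
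\end{equation}

\paragraph{Honest users damp the high degrees.}
Let $s=1+\gamma/4$, so that $\log s\ge\gamma/5$. By Lemma~\ref{lem:chaos},
\begin{equation}\label{eq:tail}
\Big\|\sum_{j>d}D(u_j)\Pi_s\Big\|_1\le\Big(\sum_{j>d}j!\,s^{-j}\|u_j\|_2^2\Big)^{1/2}\le3\eps s^{-d/2}\le3\eps\eta .
\end{equation}

\paragraph{The mask hides the low degrees.}
We apply Lemma~\ref{lem:mask} to the kernels $u_j/(3\eps)$ for $1\le j\le d$, with $\sigma=\rho/(100d^2)$ and $K=(4d/\sigma)^d$. We have $K\ge de^d\ge d/\eta$, and $K\le(1/\rho)^{O(d^2)}$. If $c_1$ is large enough, the resulting mask $M$ therefore has cost $\rho n/10$. Multiplying~\eqref{eq:reweight} by $\Pi_{\gamma/4}M$ and using~\eqref{eq:tail}, we get
\begin{equation}\label{eq:onebit}
\|(P_1-P_0)\Pi_sM\|_\view\le4\delta'+3\eps\eta+3\eps d/K\le4\delta'+6\eps\eta .
\end{equation}

\paragraph{The attack.}
Let $C=\lfloor\rho n\rfloor$, $n_1=\lfloor\gamma n/4\rfloor$ and $h=n-C-n_1$. Then $h\ge(1-\frac\gamma2)n\ge sm$. The $C$ attackers draw $N'\sim\Poi(h+C/4)$ and a sample of $M$. They send $N'-h$ independent bundles from $P_0$ together with this sample, at most one bundle per attacker. If $N'-h\notin[0,C/2]$, or the sample has more than $C/2$ bundles, they send nothing. By Chebyshev's inequality, this happens with probability $O(n/C^2)=O(n^{-1/2})$.

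Suppose that $i\le n_1$ honest users hold a one. Up to this failure probability, the multiset of all bundles has law
\[
P_1^{\,i}P_0^{\,n_1-i}\,\Pi_{s'}M,\qquad\text{where }s'=(h+C/4)/m\ge s .
\]
We change the $i$ ones to zeros one at a time and apply~\eqref{eq:onebit} at each step. The view changes by at most $n(4\delta'+6\eps\eta)$ in total. The theorem follows, since $ne^{-\gamma^2n/32}\le ne^{-\sqrt n/2}=O(n^{-1/2})$.
\end{proof}

Every bundle sent in this attack lies in the support of $P_0$, so checking that bundles are well formed does not prevent it. The only property of the shuffler that we used is that merging commutes with unions. The theorem therefore also holds if the shuffler is replaced by secure aggregation over a finite abelian group.

\begin{corollary}\label{cor:tradeoff}
Let $\delta\le\eps^2$ and $A,B\ge3$. If there is a $\gamma$-robustly $(\eps,\delta)$-SDP and $(A,B)$-accurate mechanism for $n=\lceil100A/(\gamma\eps)\rceil$ users, then
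\[
(\log A)^{c_1}\log B=\Omega\big(\log\tfrac1\eps\big).
\]
In particular, $\max\{A,B\}\ge\exp\big(\Omega((\log\frac1\eps)^{1/(c_1+1)})\big)$.
\end{corollary}
\begin{proof}
We may assume that $\eps$ is sufficiently small and that $A\le\eps^{-1/2}$, as otherwise the claim is immediate. Then $\delta n+n^{-1/2}=O(\sqrt\eps)$. Let $\rho=\gamma/(100B)$, and choose $\eta=\Theta(1/A)$ small enough that the bound of Theorem~\ref{thm:attack} is at most $1/2$.

Suppose that $n\ge(1/\rho)^{d^{c_1}}$. Under the attack, compare the all-zero input with an input that has $n_1=\lfloor\gamma n/4\rfloor$ ones. The views are within distance $1/2$, so the two expected errors add up to at least $n_1/2$. One of them is thus at least $n_1/4>\gamma n/20$. This contradicts accuracy, since $A/\eps+B\rho n\le\gamma n/50$. Hence
\[
\log\tfrac1\eps\le\log n<d^{c_1}\log\tfrac1\rho=O\big((\log A)^{c_1}\log B\big).\qedhere
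\]
\end{proof}

\subsection{A regret lower bound}
A bandit algorithm may use many adaptively chosen batches. We attack the large batches, and use privacy alone for the small ones.

\begin{theorem}\label{thm:banditlb}
Let $c=1/(c_1+2)$, let $\eps$ be smaller than a constant depending on $\gamma$, and let $\delta\le\eps^2$, $k\ge2$ and $C\ge1/\eps$. For every $\gamma$-robustly $(\eps,\delta)$-SDP bandit algorithm there are an adversary, and an instance in which all suboptimal arms have gap $\gamma/8$, on which the regret is
\[
\Omega\Big(\min\Big\{T,\ \frac{\exp((\log\frac1\eps)^{c})}{\eps}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Let $A=\exp((\log\frac1\eps)^c)$ and $T_0=\min\{T,\lfloor A/\eps\rfloor\}$. In instance $0$ all arms have mean $0$. In instance $a\in\{1,2\}$, arm $a$ has mean $\gamma/8$ and the others have mean $0$. We consider only the batches that end within the first $T_0$ users, and call such a batch \textit{large} if its size is $n\ge1/(A^2\eps)$.

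In all instances, the adversary applies Theorem~\ref{thm:attack} to every large batch, with $\rho=1/A$ and $\eta=1/A^2$. The theorem applies since $d^{c_1}\log\frac1\rho=O((\log A)^{c_1+1})=o(\log\frac1\eps)$. At most $T_0/A\le C$ users are corrupted.

Fix a history, and compare the view of the next batch in instances $0$ and $a$. We use the squared Hellinger distance $\mathsf H^2(P,Q)=1-\sum\sqrt{PQ}$, which is at most the total variation distance. If the batch is large, it has more than $\gamma n/4$ ones with probability $e^{-\Omega(n)}$, so
\[
\mathsf H^2=O\big(n(\eps/A^2+\delta+n^{-3/2})\big)=O(n\eps/A^2).
\]
If the batch is not large, then $n\eps<1/A^2$, and by group privacy the two views are $(n\eps,3n\delta)$-close. Clipping their ratio as in the proof of Theorem~\ref{thm:attack} gives $\mathsf H^2=O(n^2\eps^2+n\delta)=O(n\eps/A^2)$.

Thus there is $\beta=O(\eps/A^2)$ such that $\mathsf H^2\le\beta n$ for every history and every batch size $n$. By backward induction, when $t$ of the first $T_0$ users remain, the laws of the remaining transcript satisfy $1-\mathsf H^2\ge1-\beta t$. Indeed, a batch of size $n$ leads to the lower bound $(1-\beta n)(1-\beta(t-n))\ge1-\beta t$. Hence the laws of the arms assigned to the first $T_0$ users, in instances $0$ and $a$, are within total variation distance $\sqrt{2\beta T_0}=O(A^{-1/2})\le\frac14$.

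Choose $a\in\{1,2\}$ which in instance $0$ is assigned to at most $T_0/2$ of these users in expectation. In instance $a$ it is then assigned to at most $3T_0/4$ of them in expectation, so the regret is at least $\gamma T_0/32$.
\end{proof}

\section{Private MAB with corrupted users}\label{sec:upper}
Our algorithm uses as a black box a summation mechanism $M_{sum}$ that is $\gamma$-robustly $(\eps,\delta)$-SDP and $(A,B)$-accurate for every batch size. We construct such a mechanism in Appendix~\ref{sec:mechanism}.

\subsection{Algorithm outline}
Algorithm~\ref{alg:bandit} is arm elimination with doubling batch sizes. The accuracy of $M_{sum}$ holds only in expectation, so in each phase we run several batches per arm and take the median.

\medskip
\begin{algorithm}[H]
\caption{Median arm elimination}\label{alg:bandit}
Let $\ell=\lceil70\log T\rceil$, and let all arms be active\;
\For{phase $t=1,2,\dots$, until $T$ users have been served}{
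  Let $m_t=2^t$ and $I_t=\big(3\sqrt{m_t}+20A/\eps+100BC/\ell\big)/m_t$\;
  \For{each active arm $a$}{
    Run $\ell$ batches of size $m_t$ on arm $a$, each with $M_{sum}$\;
    Let $\hat\mu_a$ be a median of the $\ell$ outputs, divided by $m_t$\;
  }
  Deactivate each arm $a$ with $\hat\mu_a<\max_{a'\text{ active}}\hat\mu_{a'}-2I_t$\;
}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:regret}
Algorithm~\ref{alg:bandit} is $\gamma$-robustly $(\eps,\delta)$-SDP, and its regret is
\[
O\Bigg(\min\Bigg\{\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a},\ \sqrt{kT\log T}\Bigg\}+\frac{kA\log T}\eps+kBC\Bigg).
\]
\end{theorem}
\begin{proof}
Privacy is inherited from $M_{sum}$. For the regret, fix an arm $a$ and a phase $t$. Let $C_j$ be the number of users corrupted in the $j$'th batch of this arm and phase. Call the batch \textit{bad} if its reward sum is more than $3\sqrt{m_t}$ away from $m_t\mu_a$, or if the error of $M_{sum}$ exceeds $20(A/\eps+BC_j)$. By the inequalities of Chebyshev and Markov, given the past, a batch is bad with probability at most $\frac1{36}+\frac1{20}<0.1$. By the Azuma--Hoeffding inequality, fewer than $\ell/4$ batches are bad, except with probability $e^{-2(0.15)^2\ell}\le T^{-3}$.

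At most $\ell/5$ batches have $C_j>5C/\ell$. So more than half of the outputs are within $m_tI_t$ of $m_t\mu_a$, and $|\hat\mu_a-\mu_a|\le I_t$. With probability at least $1-1/T$ this holds for all arms and all completed phases. The complementary event adds at most $1$ to the regret.

On this event an optimal arm stays active, and an arm $a$ that survives phase $t$ has $\Delta_a\le4I_t$. This implies that $m_t=O(1/\Delta_a^2)$ or $\Delta_am_t=O(A/\eps+BC/\ell)$. If $t$ is the last phase that $a$ survives, then $a$ is pulled at most $4\ell m_t$ times. If it survives none, it is pulled at most $2\ell$ times. In either case a suboptimal arm contributes $O(\ell/\Delta_a+\ell A/\eps+BC)$, which gives the first bound. For the second, apply this estimate to the arms with $\Delta_a\ge\sqrt{k\ell/T}$, and note that the others contribute at most $\sqrt{k\ell T}$ in total.
\end{proof}

A trusted server can use the Laplace mechanism, with $A=B=1$, and the same proof gives regret $O(\sum_{a:\Delta_a>0}\log T/\Delta_a+k\log T/\eps+kC)$. This is the benchmark that Theorem~\ref{thm:banditlb} rules out for the shuffle model. Taking instead the mechanism of Theorem~\ref{thm:mechanism} with $r=1+\lceil\sqrt{\log(1/\eps)}\rceil$, we get the following.

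\begin{corollary}\label{cor:regret}
There is a $\gamma$-robustly $(\eps,\delta)$-SDP bandit algorithm whose regret against $C$ corrupted users is
\[
O\Bigg(\min\Bigg\{\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a},\ \sqrt{kT\log T}\Bigg\}\Bigg)+e^{O(\sqrt{\log(2/\eps)})}\,\log\frac2\delta\cdot k\Big(\frac{\log T}\eps+C\Big).
\]
\end{corollary}

\section{Conclusion and future work}
With cooperative users, a shuffler replaces a trusted server in summation and in bandits at a cost of at most logarithmic factors. We showed that with malicious users, robust privacy and $\delta\le\eps^2$ polynomial in $\eps$, the worst-case cost is a factor of $\exp((\log\frac1\eps)^{\Theta(1)})$. Tolerating dropouts forces part of the noise to have low degree, and a small coalition can control low-degree noise.

We conjecture that the exact trade-off is $\log A\cdot\log B=\Theta(\log\frac1\eps)$, so that the factor is $\exp(\Theta(\sqrt{\log(1/\eps)}))$. Our proof loses mainly in the recursion of Lemma~\ref{lem:mask}. Both our attack and our mechanism are information-theoretic, and it would be useful to have efficient and explicit versions. It is also open how the trade-off changes for high-dimensional sums, or when different users may run different encoders.

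\begin{thebibliography}{99}
\bibitem{al} M.~Ajtai and N.~Linial. The influence of large coalitions. \emph{Combinatorica}, 13(2):129--145, 1993.
\bibitem{asi} H.~Asi, V.~Feldman, J.~Nelson, H.~L. Nguyen, K.~Talwar, and S.~Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201, 2024.
\bibitem{bcjm} V.~Balcer, A.~Cheu, M.~Joseph, and J.~Mao. Connecting robust shuffle privacy and pan-privacy. In \emph{SODA}, 2021.
\bibitem{bbgn19} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.
\bibitem{bbgn20} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Private summation in the multi-message shuffle model. In \emph{CCS}, 2020.
\bibitem{begi} N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive 2025/1442, 2025.
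\bibitem{bcl} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59(11):7711--7717, 2013.
\bibitem{csu} A.~Cheu, A.~Smith, and J.~Ullman. Manipulation attacks in local differential privacy. In \emph{IEEE S\&P}, 2021.
\bibitem{csuzz} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.
\bibitem{cu} A.~Cheu and J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.
\bibitem{chz} A.~Cheu and M.~Zhilyaev. Differentially private histograms in the shuffle model from fake users. In \emph{IEEE S\&P}, 2022.
\bibitem{cz} S.~R. Chowdhury and X.~Zhou. Distributed differential privacy in multi-armed bandits. In \emph{ICLR}, 2023.
\bibitem{ds} A.~De and R.~A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In \emph{STOC}, 2014.
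\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{kkl} J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. In \emph{FOCS}, 1988.
\bibitem{kane} D.~M. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. In \emph{FOCS}, 2012.
\bibitem{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lmp} T.~Lykouris, V.~Mirrokni, and R.~Paes Leme. Stochastic bandits robust to adversarial corruptions. In \emph{STOC}, 2018.
\bibitem{mse} T.~Murakami, Y.~Sei, and R.~Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362, 2025.
\bibitem{np} D.~Nualart and G.~Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Annals of Probability}, 33(1):177--193, 2005.
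\bibitem{tkms} J.~Tenenbaum, H.~Kaplan, Y.~Mansour, and U.~Stemmer. Differentially private multi-armed bandits in the shuffle model. In \emph{NeurIPS}, 2021. arXiv:2106.02900.
\bibitem{wang} S.~Wang, Q.~Luo, Y.~Hu, L.~Wang, Q.~Xu, C.~Yang, Z.~Qin, K.~Ren, and W.~Dong. Defense against poisoning attacks under shuffle-DP. arXiv:2605.00625, 2026.
\end{thebibliography}

\appendix
\section{A private binary summation mechanism that resists manipulation}\label{sec:mechanism}
Our mechanism uses a fixed hypergraph. Each user sends the vertices of a random edge, with a sign whose mean is its bit, together with some decoy vertices. The server adds up the signs of all edges whose vertices it received. Most of these edges are formed by accident from the vertices of different users, and they supply the noise. A $\rho$ fraction of the users spans only about a $\rho^r$ fraction of them, where $r$ is the size of an edge.

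Let $r\ge2$ and $h=\lceil(1-\gamma)n\rceil$, and set
\[
p=r(r+1),\quad t=2\Big\lceil\log\frac4\delta\Big\rceil,\quad N_0=\Big\lceil\frac{100t}{\eps^2}\Big\rceil,\quad q=\Big\lceil\frac{100(np)^4}\delta\Big\rceil,\quad J=\Big\lceil2N_0\Big(\frac q{hr}\Big)^r\Big\rceil .
\]
The hypergraph has $r$ layers of $q$ vertices each. It has $J$ edges, indexed by $1,\dots,J$, and each edge contains one vertex from each layer. Different edges may have the same vertices. A vertex set \textit{spans} an edge if it contains all of its vertices.

\begin{lemma}\label{lem:hypergraph}
There is such a hypergraph with the following properties.
\begin{enumerate}
\item[(i)] Every vertex set $X$ spans at most $2J(|X|/(rq))^r+2|X|\log(rq)$ edges.
\item[(ii)] Every vertex lies in at most $2J/q$ edges.
\item[(iii)] If $hr$ uniform vertices are drawn independently in each layer, then the probability that they are all distinct and span fewer than $N_0$ edges is at most $\delta/2$.
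\end{enumerate}
\end{lemma}
\begin{proof}
Choose the edges independently and uniformly. The number $Z$ of edges spanned by $X$ is binomial, and by the AM--GM inequality its mean is at most $\mu=J(|X|/(rq))^r$. Since $\E e^Z\le e^{2\mu}$, the set $X$ violates (i) with probability at most $(rq)^{-2|X|}$. The sum of these probabilities over nonempty $X$ is at most $1/(rq-1)$.

The mean degree is $J/q\ge\sqrt q$, so by a Chernoff bound (ii) fails with probability at most $rq\,e^{-\sqrt q/3}<\frac14$. Finally, a fixed set of $hr$ distinct vertices per layer spans at least $2N_0$ edges in expectation. It spans fewer than $N_0$ with probability at most $e^{-N_0/4}\le\delta/100$. By Markov's inequality, (iii) fails with probability at most $\frac1{50}$.
\end{proof}

We fix such a hypergraph as part of the mechanism. We also fix a finite family of functions $\{1,\dots,J\}\to\{\pm1\}$, called \textit{keys}, such that the values of a uniform key are unbiased and $t$-wise independent. A message consists of a vertex and a key.

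\medskip
\begin{algorithm}[H]
\caption{Binary summation by planted edges}\label{alg:sum}
\textbf{Encoder on input $x\in\{0,1\}$:}\\
Choose a uniform edge $e$, the \textit{planted} edge\;
Draw uniform keys $f_1,\dots,f_r$, conditioned on $\prod_lf_l(e)=1$ if $x=1$\;
For each layer $l$, send the vertex of $e$ in this layer with the key $f_l$\;
For each layer, send $r$ \textit{decoys}, each an independent uniform vertex with a uniform key\;
\textbf{Analyzer:}\\
Let $X$ be the set of vertices that appear in exactly one message, and let $f_v$ be the key of $v\in X$\;
For each edge $e$ spanned by $X$, let $\chi_e=\prod_{v\in e}f_v(e)$\;
Return $\sum_e\chi_e$, clipped to $[0,n]$\;
\end{algorithm}
\medskip

\begin{theorem}\label{thm:mechanism}
Let $\Lambda=\log\frac2{\eps\delta}$, and let $r$ be an integer with $2\le r\le2+\log\frac1\eps$. For every $n$ there is a $\gamma$-robustly $(\eps,\delta)$-SDP mechanism with at most $r(r+1)$ messages per user that is $(A,B)$-accurate, where
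\[
A=O\big((1-\gamma)^{-r/2}\Lambda\big),\qquad B=O\big((r^2+\eps^{-1/r})\Lambda\big).
\]
\end{theorem}
\begin{proof}
If $n\le1/\eps$, the users send nothing and the analyzer returns $0$. Next, let $\tau=96\log(2/\delta)/\eps^2$ and suppose that $h>\tau$. By~\cite[Theorem A.1]{tkms}, the view of $h$ users, each sending its bit and an independent $\mathrm{Bernoulli}(\tau/(2h))$ bit, is $(\eps,\delta)$-DP. We use this encoder with quota $2$, and return the number of ones minus $n\tau/(2h)$. The expected error is $O(\sqrt\tau+C)$. In the remaining range, $1/\eps<n=O(\Lambda/\eps^2)$, we use Algorithm~\ref{alg:sum}. In this range $\log(rq)=O(\Lambda)$.

\paragraph{Privacy.}
By post-processing, it suffices to consider the $r$ planted messages of the user whose bit $x$ changes, together with the decoys of $h$ honest users. The vertices of these messages do not depend on $x$. They are distinct except with probability $r(hr+1)^2/q\le\delta/4$. By (iii), except with probability $3\delta/4$ they are distinct and span $N\ge N_0$ edges. Condition on such a vertex set.

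Since the decoys are uniform, each of the $N$ spanned edges is equally likely to be the planted one. Given that $e$ is planted, the keys have density $1+x\chi_e$ with respect to uniform keys. Their density given only the vertex set is therefore
\[
1+\frac xN\sum_e\chi_e .
\]
Under uniform keys the signs $\chi_e$ are unbiased and $t$-wise independent, as we see by fixing the keys outside the first layer. Hence $\E(\sum_e\chi_e)^t\le(tN)^{t/2}$, and $|\sum_e\chi_e|\le3\sqrt{tN}\le\eps N/3$ except with probability $3^{-t}$. The density is at most $2$, so for either value of $x$ this exception has probability at most $2\cdot3^{-t}\le\delta/4$. Outside the exceptional events, the ratio of the densities for $x=1$ and $x=0$ lies in $[1-\frac\eps3,1+\frac\eps3]\subseteq[e^{-\eps},e^\eps]$.

\paragraph{Accuracy.}
We may assume $C\le n$. Fix the attackers' messages, and let $X_0$ be the set of vertices that appear in exactly one of them, so $|X_0|\le Cp$. By (ii), an honest message has any given vertex with probability at most $2/q$. Hence, except with probability $2(np)^2/q\le1/n$, the vertex of each honest message appears in no other message. The exception adds at most $1$ to the expected error. Condition on the planted edges and the decoy vertices, and assume that there is no such collision.

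Let $\mathcal E$ be the set of edges spanned by $X$ but not by $X_0$. For $e\in\mathcal E$, let $\theta_e=x_i$ if $e$ is the edge $e_i$ planted by an honest user $i$, and let $\theta_e=0$ otherwise. We claim that the variables $\chi_e-\theta_e$ have mean zero and are uncorrelated. Among planted edges this holds because different users are independent.

Now let $e\in\mathcal E$ be an edge that was not planted, let $v\in e$ be a vertex sent by an honest user, and let $e'\ne e$ be another edge of $\mathcal E$. The honest keys have density $\prod_i(1+x_i\chi_{e_i})$ with respect to uniform keys. In this density and in $\chi_{e'}$, the key $f_v$ is evaluated at no more than two edges, neither of which is $e$. Since $t\ge3$, the value $f_v(e)$ is unbiased given these evaluations. Thus $\E\chi_e=\E[\chi_e\chi_{e'}]=0$, which proves the claim. It follows that $\sum_{e\in\mathcal E}\chi_e$ differs from the sum of the honest bits by at most $\sqrt{|\mathcal E|}$ in expectation.

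Let $N_1=2J(n(r+1)/q)^r$. Since $(1+1/r)^r\le3$, we have $N_1=O((1-\gamma)^{-r}\Lambda/\eps^2)$. By (i),
\[
|\mathcal E|\le N_1+2np\log(rq),
\]
and $X_0$ spans at most $N_1(C/n)^r+2Cp\log(rq)$ edges. Because the output is clipped, the expected error is at most
\[
1+C+\sqrt{N_1+2np\log(rq)}+2Cp\log(rq)+\min\{n,\ N_1(C/n)^r\}.
\]
The square root is $O(((1-\gamma)^{-r/2}+r)\Lambda/\eps)=O((1-\gamma)^{-r/2}\Lambda/\eps)$. The minimum is at most
\[
n^{1-1/r}\big(N_1(C/n)^r\big)^{1/r}=C(N_1/n)^{1/r}=O(C\Lambda\eps^{-1/r}),
\]
where the last step uses $n>1/\eps$. This gives the stated values of $A$ and $B$.
\end{proof}

\end{document}
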